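\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\stie}{\mathrm{Stie}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\gr}{\mathrm{gr}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\Tr}{\mathrm{Tr}}

\title{Aligned Tensor Space by Compactness:\\ A Short Proof of the Homeomorphism Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The factors of a Tucker decomposition are determined only up to orthogonal changes of basis. Orthogonal Procrustes (OP) alignment removes this freedom by choosing the basis nearest to a fixed anchor. Lyu et al.\ proved that, under an anchor-overlap condition, the map from a low-rank tensor to its aligned core and factors is a homeomorphism. Their proof solves the OP problem in closed form, then appeals to the continuity of singular subspaces and of the inverse matrix square root. We give a simpler proof of the full theorem that never solves the OP problem. An aligned factor is the only point of a compact set that satisfies one equation and a family of non-strict inequalities. These conditions survive limits, which forces continuity. The proof uses no singular value decomposition, matrix square root, pseudoinverse or perturbation theorem, and it treats matrices and tensors at once.
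\end{abstract}

\section{Introduction}

A large tensor of low multilinear rank can be stored as a small core and a few matrices with orthonormal columns. To train a generative model on this compressed form, one wants each tensor to have a single code, and nearby tensors to have nearby codes. Raw Tucker factors guarantee neither property, since any factor can be rotated if the core is rotated back.

The DiffATS framework of Lyu et al.~\cite{lyu} rotates each factor as close as possible to an anchor matrix. The resulting codes are called \emph{matrix Grassmannian primitives} (MGPs) and \emph{tensor Grassmannian primitives} (TGPs). The main theorem of~\cite{lyu} says that the encoding map $\Phi$ is a homeomorphism from the tensors of prescribed mode ranks that overlap the anchors onto the space of primitives.

Decoding is a polynomial map, so the analytic content of the theorem is the continuity of $\Phi$. In~\cite{lyu} this is deduced from an explicit formula for the aligned factor, which must be derived, shown to be independent of choices, and shown to be continuous piece by piece. The theorem itself mentions no such formula. This suggests a question:

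\begin{center}
\textit{Does the continuity of aligned factors follow directly from their definition as minimizers?}
\end{center}

It does. A limit of aligned bases is an aligned basis, and a subspace that overlaps the anchor has only one. Since orthonormal bases form a compact set, nothing else is needed.

This paper contributes the following.
\begin{itemize}[noitemsep]
\item We prove the continuity of $\Phi$ with one application of the Bolzano--Weierstrass theorem, which replaces the closed form and both analytic results applied to it.
\item We obtain a self-contained proof of the TGP theorem for all orders, ranks and anchors. One Gram identity matches the domain of $\Phi$ with its target, and the MGP theorem becomes a special case.
\end{itemize}

\section{Related Works}

\noindent\textbf{Aligned Tensor Primitives.}
The definitions and the results proved here are those of Lyu et al.~\cite{lyu}, whose proof (App.~A.1, A.3 and A.4 there) is the only earlier one we know. From the singular value decomposition (SVD) solution of the OP problem~\cite{schonemann}, they express the alignment of $V$ to an anchor $A$ as
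\begin{equation}\label{eq:closed}
VV^\top A\,(A^\top VV^\top A)^{-1/2}.
\end{equation}
They obtain the continuity of the projector $VV^\top$ from Davis--Kahan theory~\cite{davis}, or alternatively from the continuity of the pseudoinverse at fixed rank. They conclude by the continuity of the inverse square root, and then pass from matrices to tensors. Our check that encoding and decoding are mutually inverse is in the same spirit as theirs, while our arguments for uniqueness and continuity are different. Baghi et al.~\cite{baghi} use the same alignment for surrogate modeling, again through the SVD.

\noindent\textbf{Geometry of Low-rank Tensors.}
Matrices and tensors of fixed rank are known to form fibre bundles over products of Grassmann manifolds~\cite{billaud,falco}. The charts in those works use non-orthonormal bases, so the Procrustes normalization needs a further argument. Gao et al.~\cite{gao} desingularize tensors of bounded rank by pairing a tensor with subspaces that contain its mode-wise column spaces. The same closed incidence condition appears in our continuity argument, although we need no manifold structure.

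\noindent\textbf{Orthogonal Procrustes and Polar Decomposition.}
Both of our tools are classical. Optimality in the OP problem is characterized by a symmetric positive semidefinite cross product~\cite{tenberge}; see~\cite{bernal} for the analogue over rotations, and~\cite{wojcik} for a proof of the polar decomposition without square roots. Deducing continuity from uniqueness and a convergent subsequence is the textbook way to show that the polar decomposition of invertible matrices is a homeomorphism~\cite{mneimne,serre}. We borrow that idea. Our observation is that it applies to the whole map from a tensor to its aligned factor, so the motion of the subspace never has to be studied separately.

\section{Background}\label{sec:background}

We fix notation here. Matrices carry the inner product $\langle B,C\rangle=\Tr(B^\top C)$ and the Frobenius norm, and all sets have their Euclidean subspace topology.

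\noindent\textbf{Frames.}
For $1\le r\le n$, let $\stie(n,r)=\{U\in\RR^{n\times r}:U^\top U=I\}$ and $\mathrm O(r)=\stie(r,r)$. These sets are closed and bounded, hence compact. We call $U\in\stie(n,r)$ a \emph{frame} of its column space $\spn(U)$. The frames of that space are exactly the matrices $UQ$ with $Q\in\mathrm O(r)$, and $UU^\top$ is the orthogonal projector onto it.

\noindent\textbf{Mode Products and Gram Matrices.}
The unfolding $\cX_{(k)}$ of a tensor $\cX$ is the matrix whose $\alpha$-th row lists the slice of $\cX$ with $k$-th index $\alpha$. The mode product is defined by $(\cX\times_kB)_{(k)}=B\cX_{(k)}$, and products along different modes commute. We write
\[
S_k(\cX)=\cX_{(k)}\cX_{(k)}^\top,\qquad E_k(\cX)=\spn(\cX_{(k)})=\spn(S_k(\cX)).
\]
Thus $S_k(\cX)$ is the Gram matrix of the slices along mode $k$.

\section{Tensor Primitives without Closed Forms}

\subsection{Why Is a Formula Unnecessary?}

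Consider vectors $x\in\RR^2$ with $x_1\ne0$, and take $e_1$ as the anchor. The line through $x$ contains two unit vectors. The one nearer to $e_1$ is $u=\mathrm{sign}(x_1)\,x/\|x\|$, which is the simplest instance of~\eqref{eq:closed}. We can also describe $u$ as the only point of the unit circle with
\[
uu^\top x=x,\qquad \|u-e_1\|\le\|{-u}-e_1\|.
\]
Both conditions are preserved when $x$ and $u$ converge. The circle is compact, so $u$ is continuous in $x$. In higher rank the formula acquires a matrix square root and a singular subspace, whereas the second description keeps its form.

\subsection{Overlap Makes the Aligned Frame Unique}

Fix an anchor $A\in\stie(n,r)$. A frame $U\in\stie(n,r)$ is \emph{aligned} to $A$ if
\begin{equation}\label{eq:aligned}
\|U-A\|_F\le\|UQ-A\|_F\qquad\text{for all }Q\in\mathrm O(r).
\end{equation}
It \emph{overlaps} $A$ if $U^\top A$ is invertible, or equivalently if $A^\top UU^\top A\succ0$. Overlap depends only on $\spn(U)$.

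\begin{proposition}\label{prop:unique}
If $V\in\stie(n,r)$ overlaps $A$, then exactly one frame of $\spn(V)$ is aligned to $A$.
\end{proposition}

The proof, in App.~\ref{app:unique}, tests~\eqref{eq:aligned} against rotations and reflections. As in~\cite{lyu}, we call this frame $\op(V,A)$ and let $\gr(n,r\mid A)$ be the set of all frames obtained in this way. An aligned frame that overlaps $A$ is its own alignment, so
\[
\gr(n,r\mid A)=\{U\in\stie(n,r):U\text{ is aligned to }A\text{ and overlaps }A\}.
\]

\subsection{Matrix Grassmannian Primitives (MGPs)}

A matrix is encoded by the aligned frame of its row space and by the coordinates of its rows in that frame.

\begin{theorem}[MGP homeomorphism~\cite{lyu}]\label{thm:matrix}
Let $A\in\stie(n_2,r)$. For $M\in\RR^{n_1\times n_2}$ of rank $r$ with $A^\top M^\top MA\succ0$, let $V$ be any frame of its row space and put $\tilde V=\op(V,A)$. Then $M\mapsto(M\tilde V,\tilde V)$ is a homeomorphism from the set of these matrices onto
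\[
\{G\in\RR^{n_1\times r}:\rank(G)=r\}\times\gr(n_2,r\mid A).
\]
\end{theorem}

We do not need this result on the way to tensors. It is read off from the tensor theorem in App.~\ref{app:matrix}.

\subsection{Tensor Grassmannian Primitives (TGPs)}

A tensor $\cX$ of order $d$ is encoded by the aligned frames of $E_l(\cX),\dots,E_d(\cX)$, for a chosen $l\in\{1,\dots,d\}$, and by its core in these frames.

\begin{theorem}[TGP homeomorphism~\cite{lyu}, informal]\label{thm:informal}
On the tensors whose subspaces $E_l,\dots,E_d$ have prescribed dimensions and overlap their anchors, this encoding is a homeomorphism. Its image consists of all tuples formed by a core of full rank in modes $l,\dots,d$ and an aligned, overlapping frame for each of these modes.
\end{theorem}

App.~\ref{app:tensor} contains the precise statement and its proof.

\noindent\textbf{Comparison of the Proofs.}
Tab.~\ref{tab:compare} lists what each proof requires. The main saving is that our limit argument handles the subspace and its frame together. The rank hypothesis identifies the span of a limit frame, and the overlap hypothesis identifies the frame within that span.

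\begin{table}[h]
\centering\small
\caption{\textbf{Ingredients of the two proofs.}}\label{tab:compare}
\begin{tabular}{lll}
\toprule
Task & Lyu et al.~\cite{lyu} & This paper\\
\midrule
Uniqueness of alignment & SVD and independence of its choice & optimality conditions\\
Formula for the frame & Eq.~\eqref{eq:closed} & not needed\\
Continuity of the subspace & Davis--Kahan or pseudoinverse & not needed\\
Continuity of the frame & continuity of $S\mapsto S^{-1/2}$ & Bolzano--Weierstrass\\
Passage to tensors & matrix theorem on each unfolding & not needed\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and Discussion}

The homeomorphism theorem for aligned tensor primitives follows from the uniqueness of the aligned frame and the compactness of the set of frames. Like the theorem, our argument is qualitative and gives no modulus of continuity. The closed form~\eqref{eq:closed} remains the natural tool for computing the primitives or differentiating them.

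\begin{thebibliography}{99}\small
\bibitem{lyu} J.~Lyu, T.~Yu, B.~Kim, L.~Zhou, C.~Park, and N.~Shi. DiffATS: Diffusion in aligned tensor space. arXiv:2605.09275, 2026.
\bibitem{schonemann} P.~H. Sch\"onemann. A generalized solution of the orthogonal Procrustes problem. \emph{Psychometrika}, 31:1--10, 1966.
\bibitem{davis} C.~Davis and W.~M. Kahan. The rotation of eigenvectors by a perturbation. III. \emph{SIAM J. Numer. Anal.}, 7:1--46, 1970.
\bibitem{baghi} M.~Baghi, X.~Liu, and K.~Paynabar. A product-Grassmann Tucker surrogate for parametric field prediction. arXiv:2610.34559, 2026.
\bibitem{billaud} M.~Billaud-Friess, A.~Falc\'o, and A.~Nouy. Principal bundle structure of matrix manifolds. arXiv:1705.04093, 2017.
\bibitem{falco} A.~Falc\'o, W.~Hackbusch, and A.~Nouy. Geometric structures in tensor representations. arXiv:1505.03027, 2015.
\bibitem{gao} B.~Gao, R.~Peng, and Y.-x. Yuan. Desingularization of bounded-rank tensor sets. arXiv:2411.14093, 2024.
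\bibitem{tenberge} J.~M.~F. ten Berge. Orthogonal Procrustes rotation for two or more matrices. \emph{Psychometrika}, 42:267--276, 1977.
\bibitem{bernal} J.~Bernal and J.~Lawrence. Characterization and computation of matrices of maximal trace over rotations. arXiv:1908.08824, 2019.
\bibitem{wojcik} P.~W\'ojcik. A simple proof of the polar decomposition theorem. \emph{Ann. Math. Sil.}, 31:165--171, 2017.
\bibitem{mneimne} R.~Mneimn\'e and F.~Testard. \emph{Introduction \`a la th\'eorie des groupes de Lie classiques}. Hermann, 1986.
\bibitem{serre} D.~Serre. \emph{Matrices: Theory and Applications}. Springer, 2002.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:unique}}\label{app:unique}

\begin{proof}
By compactness of $\mathrm O(r)$, some frame $U$ of $\spn(V)$ is aligned. The matrix $H=U^\top A$ is invertible by overlap, and for all $Q\in\mathrm O(r)$,
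\[
f(Q):=\|UQ-A\|_F^2-\|U-A\|_F^2=2\langle I-Q,H\rangle\ \ge\ 0 .
\]
Put $K=H-H^\top$, so that $e^{tK}\in\mathrm O(r)$. The function $t\mapsto f(e^{tK})$ has a minimum at $0$, where its derivative is $-2\langle K,H\rangle=-\|K\|_F^2$. Hence $H$ is symmetric. For a unit vector $x$ we have $4x^\top Hx=f(I-2xx^\top)\ge0$. Thus $H$ is positive semidefinite and invertible, that is, $H\succ0$. Finally, $H=H^\top$ and $QQ^\top=I$ give
\[
f(Q)=\Tr\big((I-Q)^\top H(I-Q)\big),
\]
which is positive unless $Q=I$. Every other frame of $\spn(V)$ is therefore strictly farther from $A$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:informal}}\label{app:tensor}

Fix $1\le l\le d$ and anchors $A_k\in\stie(n_k,r_k)$. Throughout, $k$ ranges over $l,\dots,d$. Define the spaces of tensors, cores and primitives by
\begin{align*}
\cM&=\{\cX\in\RR^{n_1\times\cdots\times n_d}:\rank(S_k(\cX))=r_k\text{ and }A_k^\top S_k(\cX)A_k\succ0\text{ for all }k\},\\
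\cC&=\{\cG\in\RR^{n_1\times\cdots\times n_{l-1}\times r_l\times\cdots\times r_d}:S_k(\cG)\text{ is invertible for all }k\},\\
\cP&=\cC\times\gr(n_l,r_l\mid A_l)\times\cdots\times\gr(n_d,r_d\mid A_d).
\end{align*}

\begin{theorem}[TGP homeomorphism, formal]\label{thm:formal}
For $\cX\in\cM$, each $E_k(\cX)$ has a unique frame $\tilde U_k=\tilde U_k(\cX)$ aligned to $A_k$. The map
\[
\Phi(\cX)=\big(\cX\times_l\tilde U_l^\top\cdots\times_d\tilde U_d^\top,\ \tilde U_l,\dots,\tilde U_d\big)
\]
is a homeomorphism from $\cM$ onto $\cP$, with inverse
$\Psi(\cG,U_l,\dots,U_d)=\cG\times_lU_l\cdots\times_dU_d$.
\end{theorem}

This is the theorem of~\cite[App.~A.4]{lyu}. There $\tilde U_k$ is defined by aligning the leading $r_k$ singular vectors of $S_k(\cX)$, which form a frame of $E_k(\cX)$. We place the transposes as in the construction in~\cite[Sec.~4.4]{lyu}, so that the dimensions match.

\begin{proof}
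\noindent\textit{\underline{Step 1: A Gram identity.}}
Let $\cX=\cG\times_lU_l\cdots\times_dU_d$, with any core $\cG$ and any $U_k\in\stie(n_k,r_k)$. Multiplying by a frame along a mode other than $k$ applies one linear isometry to all mode-$k$ slices, so it preserves their Gram matrix. Therefore
\[
S_k(\cX)=U_kS_k(\cG)U_k^\top,\qquad
A_k^\top S_k(\cX)A_k=(U_k^\top A_k)^\top S_k(\cG)\,(U_k^\top A_k).
\]
The last matrix is positive semidefinite and is a product of square matrices. It is thus positive definite exactly when $S_k(\cG)$ and $U_k^\top A_k$ are invertible. In that case the first identity gives $E_k(\cX)=\spn(U_k)$, of dimension $r_k$. Hence
\begin{equation}\label{eq:criterion}
\cX\in\cM\iff\cG\in\cC\text{ and each }U_k\text{ overlaps }A_k,
\end{equation}
and when this holds, each $U_k$ is a frame of $E_k(\cX)$.

\medskip
\noindent\textit{\underline{Step 2: The maps are mutually inverse.}}
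Let $\cX\in\cM$, and let $U_k$ be any frame of $E_k(\cX)$. Then $\cX\times_kU_kU_k^\top=\cX$ for each $k$, so Step~1 applies with $\cG=\cX\times_lU_l^\top\cdots\times_dU_d^\top$. By~\eqref{eq:criterion}, $\cG\in\cC$ and $U_k$ overlaps $A_k$. Prop.~\ref{prop:unique} now shows that $\tilde U_k$ exists and is unique. Taking $U_k=\tilde U_k$ gives $\Phi(\cX)\in\cP$ and $\Psi(\Phi(\cX))=\cX$.

Conversely, let $p=(\cG,U_l,\dots,U_d)\in\cP$ and $\cX=\Psi(p)$. By Step~1, $\cX\in\cM$ and $U_k$ is a frame of $E_k(\cX)$. It is aligned, so $U_k=\tilde U_k(\cX)$. Since $U_k^\top U_k=I$, we get $\Phi(\cX)=p$.

\medskip
\noindent\textit{\underline{Step 3: Continuity.}}
Let $\cX_j\to\cX$ in $\cM$, fix $k$, and put $W_j=\tilde U_k(\cX_j)$. Then
\[
W_jW_j^\top S_k(\cX_j)=S_k(\cX_j),\qquad
\|W_j-A_k\|_F\le\|W_jQ-A_k\|_F\quad\text{for all }Q\in\mathrm O(r_k).
\]
Any subsequential limit $W\in\stie(n_k,r_k)$ of $(W_j)$ satisfies the same conditions with $\cX$ in place of $\cX_j$. The first gives $E_k(\cX)\subseteq\spn(W)$, with equality because both spaces have dimension $r_k$. The second says that $W$ is aligned. Hence $W=\tilde U_k(\cX)$. A sequence in a compact set with only one subsequential limit converges, so $\tilde U_k(\cX_j)\to\tilde U_k(\cX)$.

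The core is a polynomial in $\cX$ and the $\tilde U_k$, so $\Phi$ is continuous. Its inverse $\Psi$ is a polynomial map and is continuous as well.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:matrix}}\label{app:matrix}

\begin{proof}
Take $d=l=2$ in Thm.~\ref{thm:formal}. Then $S_2(M)=M^\top M$, the space $E_2(M)$ is the row space of $M$, and $M\times_2\tilde V^\top=M\tilde V$. A core $G\in\RR^{n_1\times r}$ has $S_2(G)=G^\top G$ invertible exactly when $\rank(G)=r$.
\end{proof}

\end{document}
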